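\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ols}{\textsc{ols}}
\newcommand{\gls}{\textsc{gls}}

\title{How great a sin is it to ignore the loss function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiens has shown that, when the error covariance matrix is bounded in an induced norm, ordinary least squares (\ols) is minimax among generalized least squares (\gls) estimates for all Loewner-monotone loss functions at once. We ask whether one estimate can serve for all losses over other convex classes of covariance matrices. With at least two parameters, this is possible for every design if and only if a linear transformation makes the class isotropic, in a sense which we define. In particular it is impossible when the variances are known and the correlations are not. Our main result gives the exact price of a compromise. For every class and every design with $p$ parameters, a single \gls\ estimate is within a factor $\lambda_p^2$ of minimax for all monotone, homogeneous losses, where $\lambda_p$ is the maximal projection constant of Banach space theory. For every $p$ this factor is the best possible; it is $16/9$ for two parameters and $(3+\sqrt5)/2$ for three. It grows linearly in $p$, and we show that nonlinear estimates cannot reduce this order of growth.
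\end{abstract}

\section{Introduction and summary}

Part of the appeal of the Gauss--Markov theorem, and of its extension by Aitken (1935), is that the user need not say what the estimate is for. When the covariance matrix $C$ of the errors is known, the same estimate is best for each coefficient, for prediction and for the volume of a confidence ellipsoid. When $C$ is known only to lie in a class $\cC$ one can seek a minimax estimate instead (see Verd\'u and Poor 1984 for the general approach), but the answer will ordinarily depend on the loss function.

Wiens (2024b), building on a lemma of Wiens (2024a), found classes for which it does not. These are
\begin{equation}\label{CM}
\cC_M=\{C\succeq0 : \|C\|_M\le\eta^2\},
\end{equation}
where $\|\cdot\|_M$ is an induced matrix norm and $\succeq$ is the Loewner ordering. Over such a class, ordinary least squares (\ols) is minimax among generalized least squares (\gls) estimates for every design and every monotone function of the covariance matrix of the estimate. Earlier minimax properties of least squares under bounded variances are in Hodges and Lehmann (1950) and Radner (1958).

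Wiens's argument rests on the fact that $\cC_M$ has a greatest element, $\eta^2I_n$. Most classes have none. An investigator who knows the variances and is in doubt only about the correlations, for instance, faces a class in which no two members are comparable. She may nonetheless have to report one fitted model, to readers who will use it for different purposes. When can that fit be minimax for all of them, and how nearly so can it always be made?

We answer the first question in \S\ref{sec:exact}. It turns out that \ols\ is minimax for all designs and losses precisely when the class is isotropic. Apart from a linear transformation of the data there is no other case, even if the precision matrix may depend on the design.

The second question is answered in \S\ref{sec:near}, by our main theorem. With $p$ parameters, one \gls\ estimate is always within a factor $\lambda_p^2\le p$ of minimax for every loss. The factor depends neither on the number of observations nor on the class, and it cannot be reduced. Here $\lambda_p$ is the maximal projection constant, studied since Gr\"unbaum (1960). In \S\ref{sec:nonlinear} we show that a factor of order $p$ remains when arbitrary estimates, such as feasible \gls, are allowed.

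For a single matrix $C$, conditions for the optimality of \ols\ are due to Rao (1967), Zyskind (1967) and Kruskal (1968), and sharp bounds on its inefficiency to Bloomfield and Watson (1975) and Knott (1975). In that setting the losses do not conflict. Norms of projections are familiar in regression as measures of the amplification of a bounded model error; see Maran and Szepesv\'ari (2026) for a recent account. In our problem the norm of a projection accounts only for covariance matrices of rank one, and can understate the loss by a factor of order $p$ (Remark \ref{rem:rank}). The classical bounds on such norms therefore do not settle the question. The main step here is to prove that higher ranks leave the extremal constant unchanged.

Proofs are collected in the Appendix.

\section{Two useful lemmas}\label{sec:lemmas}

Let $y=X\theta+\varepsilon$, where $X$ is $n\times p$ of rank $p$ and $\varepsilon$ has mean zero and covariance matrix $C\in\cC$. By a \textit{class} we always mean a compact, convex set of positive semidefinite (p.s.d.) matrices with at least one positive definite member. Convexity says that a mixture of two possible error laws is possible; Remark \ref{rem:nonconvex} deals with other families.

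The \gls\ estimate with precision matrix $P\succ0$ is $Ay$, with $A=(X'PX)^{-1}X'P$. These matrices $A$ make up the whole of
\[
\cA=\{A_{p\times n} : AX=I_p\}.
\]
Indeed, if $A\in\cA$ then
\begin{equation}\label{PfromA}
P=A'A+(I_n-XA)'(I_n-XA)
\end{equation}
is positive definite and has $X'P=A$. The matrices $\Pi=XA$ are the projections, orthogonal or oblique, onto $\col(X)$. For \ols, $\Pi$ is the hat matrix $H=X(X'X)^{-1}X'$.

A \textit{criterion} is a function $\Phi\ge0$ of p.s.d.\ $p\times p$ matrices, not identically zero, which is non-decreasing in the Loewner ordering and has $\Phi(t\Sigma)=t\Phi(\Sigma)$ for $t>0$. The last condition puts all losses on the scale of a variance. Examples are the largest eigenvalue, $(\det\Sigma)^{1/p}$, and the \textit{linear criteria} $\tr(K\Sigma)$ with $0\neq K\succeq0$. The maximum loss of $A$ is $\cL(A,\Phi)=\sup_{C\in\cC}\Phi(ACA')$, which is finite and positive. We define the \textit{regret} of $A$, and the least regret, by
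\[
r(A)=\sup_\Phi\frac{\cL(A,\Phi)}{\inf_{B\in\cA}\cL(B,\Phi)},
\qquad r_*(X,\cC)=\inf_{A\in\cA}r(A).
\]
Thus $A$ competes with estimates tailored to the criterion. If $r(A)=1$ we call $A$ \textit{universally minimax}.

Our first lemma eliminates both the criterion and the competitor. For $L\succeq0$ put
\[
h(L)=\max_{C\in\cC}\tr(LC),\qquad \cC^\circ=\{L\succeq0 : h(L)\le1\}.
\]
The set $\cC^\circ$ is itself a class.

\begin{lemma}\label{lem:regret}
For $A\in\cA$, $\Pi=XA$ and $c>0$ the following are equivalent:

\noindent(a) $r(A)\le c$;

\noindent(b) $\cL(A,\Phi)\le c\,\cL(B,\Phi)$ for all $B\in\cA$ and all linear criteria $\Phi$;

\noindent(c) $\tr(L\Pi C\Pi')\le c$ for all $L\in\cC^\circ$ and $C\in\cC$;

\noindent(d) for each $C\in\cC$ there is $\tilde C\in\cC$ with $\Pi C\Pi'\preceq c\,\tilde C$.
\end{lemma}

In terms of the Frobenius norm, (c) says that
\begin{equation}\label{norm}
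r(A)^{1/2}=\max_{L\in\cC^\circ,\ C\in\cC}\|L^{1/2}XAC^{1/2}\|_F .
\end{equation}
The right side is a norm of $A$, and so the infimum $r_*$ is attained. For \ols, with $\cC=\{C\}$ and $c=1$, condition (d) reads $HCH\preceq C$. This is equivalent to the classical condition $HC=CH$.

The second lemma is the device by which matrices of higher rank will be replaced by random matrices of rank one. For vectors, $\|\cdot\|$ is the Euclidean norm.

\begin{lemma}\label{lem:random}
Let $\rho_1,\dots,\rho_m$ be positive with sum $1$, and put $D=\diag(\rho_1^{1/4},\dots,\rho_m^{1/4})$. There is a bounded random vector $z\in\R^m$ with
\[
E(zz')\preceq I_m\qquad\text{and}\qquad E|z'x|=\|Dx\|\ \text{ for all }x\in\R^m .
\]
\end{lemma}

Its proof applies a change of density to the usual Gaussian embedding of Euclidean space in $L_1$. These tools are standard in the theory of absolutely summing operators; compare Garling (1970). What matters for us is that the exponent $1/4$ can be had with no loss of a constant.

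\section{Universally minimax estimates}\label{sec:exact}

Call $\cC$ \textit{$p$-isotropic} if $h(\Gamma'L\Gamma)=h(L)$ for every orthogonal $\Gamma$ and every $L\succeq0$ of rank at most $p$. That is, the largest total variance of $p$ linear forms in the errors is unaffected by an orthogonal transformation of the errors.

\begin{theorem}\label{thm:exact}
(i) Let $1\le p<n$. Then \ols\ is universally minimax for every $n\times p$ design if and only if $\cC$ is $p$-isotropic.

\noindent(ii) Let $2\le p<n$. Every $n\times p$ design admits a universally minimax \gls\ estimate if and only if $P^{1/2}\cC P^{1/2}$ is $p$-isotropic for some $P\succ0$. This precision matrix then serves for all designs.

\noindent(iii) Let $2\le p<n$, and suppose that all members of $\cC$ have the same diagonal. Unless $\cC$ consists of a single matrix, there is an $n\times p$ design for which no \gls\ estimate is universally minimax.
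\end{theorem}

The restriction $p\ge2$ is needed, since for $p=1$ all criteria are proportional. Part (iii) shows that the freedom of Nature to alter the variances is essential to Wiens's result: once they are fixed, only Aitken's case remains.

The following examples illustrate the theorem and the use of Lemma \ref{lem:regret}.\medskip

\noindent\textbf{Example 1: Other norms}. The classes (\ref{CM}) have $h(L)=\eta^2\tr L$ and so are isotropic. So is every class invariant under $C\mapsto\Gamma C\Gamma'$. Hence \ols\ remains universally minimax if the norm in (\ref{CM}) is replaced by the Frobenius norm or by the trace, although these are not induced norms and the classes have no greatest element.\medskip

\noindent\textbf{Example 2: Limited dependence}. Suppose only that $\sigma^2I_n\in\cC\subseteq\cC_M$, with $\sigma>0$. Then for every design
\begin{equation}\label{olsbound}
r(\text{\ols})\le\Big(\frac{\sigma+\eta}{2\sigma}\Big)^2 .
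\end{equation}
Wiens's result is the case $\sigma=\eta$. Equality can hold with all variances fixed at $\sigma^2$; see the Appendix. For \textsc{ma}(1) errors with variance $\sigma^2$ and lag-one correlation ranging over $[-1/2,1/2]$ we may take $\eta^2=2\sigma^2$. The regret of \ols\ is then less than $1.46$.\medskip

\noindent\textbf{Example 3: Arbitrary dependence}. Let
\[
\cC_{\max}=\{C\succeq0 : c_{ii}\le1\text{ for all }i\}.
\]
This is (\ref{CM}), with $\eta=1$, for the non-induced norm $\max_{i,j}|c_{ij}|$. Condition (d) now says that no diagonal element of $\Pi C\Pi'$ exceeds $c$. The maximum of $a'Ca$ over $\cC_{\max}$ is $(\sum_i|a_i|)^2$, attained at $C=ss'$ for a vector $s$ of signs. Thus
\begin{equation}\label{lebesgue}
r(A)=\|XA\|_\infty^2,
\end{equation}
where $\|\cdot\|_\infty$ is the maximum absolute row sum. The same argument applies to the class of all correlation matrices.

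For instance, let two objects be weighed separately and then together, so that $X$ has rows $(1,0)$, $(0,1)$, $(1,1)$. Then $\Pi=I_3-uw'$, with $w=(1,1,-1)'$ and $w'u=1$. The $i$th absolute row sum is $|1-u_iw_i|+2|u_i|\ge1+u_iw_i$, and some $u_iw_i$ is at least $1/3$. So $r_*=16/9$, attained by \ols, for which $u=w/3$.

\section{Nearly minimax estimates for arbitrary classes}\label{sec:near}

The \textit{maximal projection constant} is
\begin{equation}\label{lambda}
\lambda_p=\sup_{n\ge p}\ \sup_V\ \min_\Pi\|\Pi\|_\infty ,
\end{equation}
where $V$ ranges over the $p$-dimensional subspaces of $\R^n$ and $\Pi$ over the projections onto $V$. We use one known fact about it, due to Chalmers and Lewicki (2009); see Foucart and Skrzypek (2017) for a shorter proof, and Der\k{e}gowska and Lewandowska (2023, Theorem 1.1) for the form quoted here. It is that
\begin{equation}\label{CL}
\lambda_p=\sup\Big\{\sum_{k,l=1}^nt_kt_l|q_k'q_l| : n\ge p,\ t_k\ge0,\ \sum_kt_k^2=1,\ q_k\in\R^p,\ \sum_kq_kq_k'=I_p\Big\}.
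\end{equation}

\begin{theorem}\label{thm:main}
For every $n\times p$ design $X$ and every class $\cC$ there is a precision matrix $P\succ0$ whose \gls\ estimate $A$ satisfies
\[
\cL(A,\Phi)\le\lambda_p^2\inf_{B\in\cA}\cL(B,\Phi)\qquad\text{for every criterion }\Phi .
\]
For each $p$ the constant is the best possible:
\[
\sup_{n,X,\cC}r_*(X,\cC)=\sup_{n,X}r_*(X,\cC_{\max})=\lambda_p^2 .
\]
\end{theorem}

Kadets and Snobar (1971) proved that $\lambda_p\le\sqrt p$, and K\"onig (1985) that this is asymptotically attained along a sequence of dimensions. The sharper bound
\[
\lambda_p\le\frac{2+(p-1)\sqrt{p+2}}{p+1}
\]
was stated by K\"onig and Tomczak-Jaegermann (1994) and proved by Der\k{e}gowska and Lewandowska (2023). It is an equality for $p=1,2,3,7,23$; the case $p=2$ is Gr\"unbaum's conjecture, first settled by Chalmers and Lewicki (2010). These values give Table 1. For most other $p$, the numerical value of $\lambda_p$ is not known.

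\begin{table}[ht]\centering
\begin{tabular}{lccccc}
\multicolumn{6}{c}{Table 1. The best guarantee available for all criteria at once.}\\ \hline\hline
Parameters $p$ & $1$ & $2$ & $3$ & $7$ & $23$\\ \hline
Regret $\lambda_p^2$ & $1$ & $16/9$ & $(3+\sqrt5)/2$ & $25/4$ & $196/9$\\
Efficiency $100/\lambda_p^2$ (\%) & $100$ & $56.25$ & $38.20$ & $16.00$ & $4.59$\\ \hline\hline
\end{tabular}
\end{table}

In particular, no two-parameter problem is harder than the three weighings of Example 3, however many observations it has and however they may be dependent.

\begin{remark}\label{rem:rank}
A class defines a norm on $\R^n$ by
\begin{equation}\label{vnorm}
|v|_\cC=\max_{L\in\cC^\circ}(v'Lv)^{1/2}.
\end{equation}
Its unit ball consists of those $v$ with $vv'\preceq C$ for some $C\in\cC$; see (\ref{sep}). By Lemma \ref{lem:regret}(c), $r(A)$ is at least the squared operator norm of $\Pi$ for $|\cdot|_\cC$. In Example 3 the two are equal, but in general they are far apart. Take $n=2p$, $X=(I_p,I_p)'$, and let $\cC$ be the convex hull of $C_0=I_p\oplus0$ and the p.s.d.\ matrices of trace at most one. Then $|\cdot|_\cC$ is Euclidean and $H$ has norm one. Yet $L=0\oplus I_p$ is in $\cC^\circ$, so that $r(\text{\ols})\ge\tr(LHC_0H)=p/4$.
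\end{remark}

\begin{remark}
If $\cC$ is the convex hull of $C_1,\dots,C_m$, then by Lemma \ref{lem:regret}(d) an estimate of least regret is found from a semidefinite program. One minimizes $c$, over $A\in\cA$ and weights $\omega_{kl}\ge0$, subject to
\[
\sum_l\omega_{kl}=c,\qquad
\begin{pmatrix}\sum_l\omega_{kl}C_l & XAC_k^{1/2}\\ C_k^{1/2}A'X' & I_n\end{pmatrix}\succeq0\qquad(k=1,\dots,m).
\]
The precision matrix is then given by (\ref{PfromA}).
\end{remark}

\begin{remark}\label{rem:nonconvex}
A compact family which is not convex, such as a range of \textsc{ar}(1) models, can be replaced by its convex hull without changing the maximum of any convex criterion. Since the linear criteria determine the regret, Theorems \ref{thm:exact} and \ref{thm:main} hold for such families if the criteria are required to be convex. This includes a misspecified response $y=X\theta+\psi+\varepsilon$, with $\psi$ in a compact set. The mean squared error matrix of $Ay$ is then $A(C+\psi\psi')A'$, and one uses the family of matrices $C+\psi\psi'$.
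\end{remark}

\section{Nonlinear estimates}\label{sec:nonlinear}

One might hope to avoid the factor in Theorem \ref{thm:main} by estimating $P$ from the data, or by abandoning least squares. If only the first two moments of the errors are restricted, then its order of growth cannot be improved in this way.

\begin{theorem}\label{thm:nonlinear}
For each $p\ge4$ there is a design of rank $p$, with rows $x_1',\dots,x_n'$, having the following two properties.

\noindent(i) For each $i$, some \gls\ estimate of $x_i'\theta$ has variance at most $1$ throughout $\cC_{\max}$.

\noindent(ii) Every measurable estimate $\hat\theta(y)$, biased or not, has
\[
\max_i\ \sup E\{x_i'(\hat\theta-\theta)\}^2\ge p/128,
\]
the supremum being over $\theta$ and over error laws with mean zero and covariance matrix in $\cC_{\max}$.
\end{theorem}

We have not determined the best constant here. The error laws used in the proof are far from normal, and the theorem makes no claim about normal errors.

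\appendix
\section*{Appendix: Derivations}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

We begin by noting that, for $S\succeq0$ and $c>0$,
\begin{equation}\label{sep}
S\preceq cC\text{ for some }C\in\cC\iff\tr(LS)\le c\text{ for all }L\in\cC^\circ .
\end{equation}
The forward implication is clear. If the left side fails, then $S$ lies outside the closed convex set $\{cC-W : C\in\cC,\ W\succeq0\}$. There is then a symmetric $L\ne0$ for which $\tr(LS)$ exceeds the supremum of $\tr(L\,\cdot)$ over this set. That supremum is finite, so $L\succeq0$ and it equals $c\,h(L)>0$. Thus $L/h(L)$ violates the right side.

\begin{proof}[Proof of Lemma \ref{lem:regret}]
That (a) implies (b) is immediate. Assume (b), take $L\succ0$, and put $K=X'LX$ and $B=K^{-1}X'L$. Then $B'KB=LX(X'LX)^{-1}X'L\preceq L$, and so for $C\in\cC$,
\[
\tr(L\Pi C\Pi')=\tr(KACA')\le c\,h(B'KB)\le c\,h(L).
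\]
By continuity the inequality between the outer terms holds for all $L\succeq0$, which gives (c). Next, (c) implies (d) by (\ref{sep}). Finally assume (d). Any $B\in\cA$ has $B\Pi=A$, whence $ACA'\preceq c\,B\tilde CB'$ and $\Phi(ACA')\le c\,\cL(B,\Phi)$. This gives (a).
\end{proof}

When $c=1$ the last step does not use homogeneity. A universally minimax estimate is therefore minimax for every non-decreasing $\Phi$.

\begin{proof}[Proof of Lemma \ref{lem:random}]
If $m=1$ take $z=1$. Otherwise let $E_0$ denote expectation under $g\sim N(0,I_m)$, and put $\kappa=\sqrt{\pi/2}$ and $s(g)=\sum_b\rho_b|g_b|$. Since $\kappa E_0s(g)=1$, we may give $g$ the law having density $\kappa s(g)$ with respect to $N(0,I_m)$. Under this law set $z=Dg/s(g)$. Then $z$ is bounded, and
\[
E|z'x|=\kappa E_0|g'Dx|=\|Dx\| .
\]
By symmetry under changes of sign $E(zz')$ is diagonal, with $Ez_a^2=\kappa\rho_a^{1/2}E_0\{g_a^2/s(g)\}$.

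Write $\rho=\rho_a$. The number $s(g)$ is the average of the numbers $\rho|g_a|+(1-\rho)|g_b|$, $b\ne a$, with weights $\rho_b/(1-\rho)$. We use the convexity of $1/s$, and then polar coordinates in the plane, where the radius has mean $\kappa$. This gives
\begin{align*}
\kappa E_0\frac{g_a^2}{s(g)}
&\le\kappa E_0\frac{g_1^2}{\rho|g_1|+(1-\rho)|g_2|}
=\int_0^{\pi/2}\frac{\cos\phi\,d\phi}{\rho+(1-\rho)\tan\phi}\\
&\le\int_0^{\pi/2}\frac{\cos\phi\,d\phi}{\rho+(1-\rho)\sin\phi}
=\frac{\log(1/\rho)}{1-\rho}\le\rho^{-1/2}.
\end{align*}
The last step is the inequality between the logarithmic and geometric means of $\rho$ and $1$. Hence $Ez_a^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
(i) On $p\times n$ matrices define the norm
\[
N(G)=h(G'G)^{1/2}=\max_{C\in\cC}\|GC^{1/2}\|_F .
\]
The class is $p$-isotropic if and only if $N(G\Gamma)=N(G)$ for all $G$ and all orthogonal $\Gamma$.

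Suppose that this holds. Since $2H-I_n$ is orthogonal,
\[
N(GH)\le\tfrac12N(G)+\tfrac12N\{G(2H-I_n)\}=N(G).
\]
Take $G=K^{1/2}B$ with $B\in\cA$. As $BH=(X'X)^{-1}X'$, we obtain Lemma \ref{lem:regret}(b) for \ols, with $c=1$.

Conversely, suppose that \ols\ is universally minimax for every design. By Lemma \ref{lem:regret}(d),
\begin{equation}\label{contract}
N(GH)\le N(G)\quad\text{for all $G$ and all orthogonal projections $H$ of rank $p$.}
\end{equation}
Fix $G$. Since $p<n$ there is a unit vector $v$ with $Gv=0$, and an orthogonal projection $H$ of rank $p$ with $GH=G$ and $Hv=0$. For a unit vector $u\perp v$ put $W=uv'-vu'$ and $\Gamma_t=e^{tW}$. These are the rotations of the plane of $u$ and $v$. Now $GWH=0$, so that as $s\to0$,
\[
G\Gamma_s'H\Gamma_s=G+sGW+O(s^2)=G\Gamma_s+O(s^2).
\]
Multiplying on the right by $\Gamma_t$ we obtain, uniformly in $t$,
\[
G\Gamma_{s+t}=G\Gamma_t\,(\Gamma_{s+t}'H\Gamma_{s+t})+O(s^2).
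\]
By (\ref{contract}), $N(G\Gamma_{s+t})\le N(G\Gamma_t)+O(s^2)$. The reverse inequality follows on replacing $(t,s)$ by $(s+t,-s)$. Thus $N(G\Gamma_t)$ has derivative zero, and is constant.

For a unit vector $w$ let $R_w=I_n-2ww'$. Then $GR_w=GR_vR_w$, and $R_vR_w$ is a rotation of a plane containing $v$. So $N(GR_w)=N(G)$ for all $G$ and $w$. Reflections generate the orthogonal group, and therefore $\cC$ is $p$-isotropic.

(ii) The transformation $y\mapsto P^{1/2}y$ preserves regrets. It carries $\cC$ to $P^{1/2}\cC P^{1/2}$, and \gls\ with precision matrix $P$ to \ols. Sufficiency thus follows from (i).

For necessity we use the Blaschke--Kakutani theorem: a real normed space of finite dimension at least three, in which every hyperplane through the origin is the range of a projection of norm one, is an inner product space (Kakutani 1939; James 1947; see also Amir 1986). Give $\R^n$ the norm (\ref{vnorm}). If $r(A)=1$ and $|v|_\cC\le1$, then $vv'\preceq C$ for some $C\in\cC$ by (\ref{sep}), and so $|\Pi v|_\cC\le1$ by Lemma \ref{lem:regret}(c). Hence every $p$-dimensional subspace is the range of a projection of norm one. Restricting these projections, we see that the theorem applies to every subspace of dimension $p+1\ge3$. The parallelogram law therefore holds throughout $\R^n$, and $|v|_\cC^2=v'Pv$ for some $P\succ0$.

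In an inner product space a projection of norm one is orthogonal. So, for every $X$, the universally minimax estimate has $\Pi=X(X'PX)^{-1}X'P$. Now apply (i) to the transformed data.

(iii) If every design admits a universally minimax estimate then, by (ii) applied to matrices $L$ of rank one, $h(aa')=a'C_0a$ for all $a$, where $C_0$ is a multiple of $P^{-1}$. So each $C\in\cC$ has $C\preceq C_0$. Taking for $a$ the coordinate vectors shows that the p.s.d.\ matrix $C_0-C$ has zero diagonal. Thus $C=C_0$.
\end{proof}

\noindent\textit{Details for Example 2:} Put $R=2H-I_n$. An induced norm dominates the spectral radius, so that $C\preceq\eta^2I_n$ and $RCR\preceq\eta^2I_n$ for $C\in\cC$. Also $\sigma^2\tr L\le1$ for $L\in\cC^\circ$. Hence
\[
2\|L^{1/2}HC^{1/2}\|_F\le\|L^{1/2}C^{1/2}\|_F+\|L^{1/2}RC^{1/2}\|_F\le1+\eta/\sigma,
\]
and (\ref{olsbound}) follows from (\ref{norm}).

For equality take $\sigma=1<\eta$, and let $\cC$ consist of the correlation matrices $C\preceq\eta^2I_n$. Let $v$ have first element $1$ and all others $\{(\eta^2-1)/(n-1)\}^{1/2}$, so that $\|v\|=\eta$. Let $J$ be the orthogonal projection onto the contrasts among the last $n-1$ coordinates. For large $n$ the matrix $C=vv'+\{(n-\eta^2)/(n-2)\}J$ is in $\cC$. With $e_1$ the first coordinate vector, take $X=v+\eta e_1$ and $L=e_1e_1'\in\cC^\circ$. Then $\tr(LHCH)\ge(e_1'Hv)^2=(1+\eta)^2/4$.\medskip

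The proof of Theorem \ref{thm:main} uses (\ref{CL}) in a probabilistic form.

\begin{lemma}\label{lem:iid}
If $\zeta,\tilde\zeta$ are independent, identically distributed random vectors in $\R^p$ with $E(\zeta\zeta')\preceq I_p$, then $E|\zeta'\tilde\zeta|\le\lambda_p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:iid}]
Suppose first that $\zeta$ takes finitely many values $\zeta_k$, with probabilities $t_k^2$, and put $q_k=t_k\zeta_k$. Append to these vectors the columns of $\{I_p-E(\zeta\zeta')\}^{1/2}$, with weights $t_k=0$. Then $\sum q_kq_k'=I_p$, and $E|\zeta'\tilde\zeta|=\sum t_kt_l|q_k'q_l|\le\lambda_p$ by (\ref{CL}). A general $\zeta$ is the limit in mean square of its conditional expectations given suitable finite $\sigma$-fields, and conditioning does not increase $E(\zeta\zeta')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
That $\sup_{n,X}r_*(X,\cC_{\max})=\lambda_p^2$ follows from (\ref{lebesgue}) and (\ref{lambda}). Since $r_*$ is attained, and in view of (\ref{PfromA}), it remains to show that $r_*\le\lambda_p^2$ for any $X$ and $\cC$.

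\textit{Step 1: A least favourable mixture.} As is usual in the study of minimal projections, we begin by dualizing. By (\ref{norm}), $r(A)^{1/2}=\max_Z\tr(ZA)$, where $Z$ ranges over the convex hull of the matrices
\[
C^{1/2}U'L^{1/2}X,\qquad C\in\cC,\quad L\in\cC^\circ,\quad U\in\R^{n\times n},\quad\|U\|_F=1 .
\]
This hull is compact and $\cA$ is convex. By the minimax theorem there are therefore finitely many triples $(C_i,L_i,U_i)$, and weights $\mu_i>0$ with sum one, such that
\begin{equation}\label{dual}
r_*^{1/2}\le\sum_i\mu_i\tr(U_i'L_i^{1/2}XAC_i^{1/2})\qquad\text{for every }A\in\cA .
\end{equation}
Take singular value decompositions $U_i=\sum_a\rho_{ia}^{1/2}u_{ia}v_{ia}'$, with $\rho_{ia}>0$ and $\sum_a\rho_{ia}=1$. Put
\[
l_{ia}=L_i^{1/2}u_{ia},\qquad s_{ia}=C_i^{1/2}v_{ia}.
\]
The $i$th trace in (\ref{dual}) is then $\sum_a\rho_{ia}^{1/2}l_{ia}'XAs_{ia}$. By orthonormality of the singular vectors, $\sum_bl_{jb}l_{jb}'\preceq L_j$ and $\sum_as_{ia}s_{ia}'\preceq C_i$. Hence for all $i$ and $j$,
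\begin{equation}\label{cross}
\sum_{a,b}(l_{jb}'s_{ia})^2\le\tr(L_jC_i)\le1 .
\end{equation}

\textit{Step 2: A reply to the mixture.} Define
\[
P_0=\sum_{j,b}\mu_j\rho_{jb}^{1/2}l_{jb}l_{jb}',\qquad M=X'P_0X,
\]
and, with $M^+$ the Moore--Penrose inverse,
\[
A=M^+X'P_0+(I_p-M^+M)(X'X)^{-1}X' .
\]
Then $A\in\cA$. Each $X'l_{ia}$ lies in $\col(M)$, so that $l_{ia}'XA=l_{ia}'XM^+X'P_0$. Let $W_i$ be the matrix with columns $w_{ia}=\rho_{ia}^{1/4}(M^+)^{1/2}X'l_{ia}$, and let $D_i$ be the diagonal matrix of the $\rho_{ia}^{1/4}$. We have
\begin{equation}\label{frame}
\sum_i\mu_iW_iW_i'=(M^+)^{1/2}M(M^+)^{1/2}\preceq I_p .
\end{equation}
Substitute $A$ in (\ref{dual}), and apply the Cauchy--Schwarz inequality together with (\ref{cross}):
\begin{align}
r_*^{1/2}&\le\sum_{i,j}\mu_i\mu_j\sum_{a,b}(\rho_{ia}\rho_{jb})^{1/4}(w_{ia}'w_{jb})(l_{jb}'s_{ia})\notag\\
&\le\sum_{i,j}\mu_i\mu_j\|D_iW_i'W_jD_j\|_F .\label{blocks}
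\end{align}

\textit{Step 3: Reduction to rank one.} For each $i$ let $z_i$ be the vector given by Lemma \ref{lem:random} for $D_i$, and let $\{\tilde z_i\}$ be an independent copy of $\{z_i\}$. Fix $i$ and $j$, write $T=W_i'W_j$, and let $\tau_b$ be the columns of $TD_j$. We apply Lemma \ref{lem:random} to $\tilde z_j$, then Jensen's inequality to the Euclidean norm, and then Lemma \ref{lem:random} to $z_i$:
\begin{align}
E|z_i'T\tilde z_j|&=E\Big\{\sum_b|\tau_b'z_i|^2\Big\}^{1/2}\ge\Big\{\sum_b(E|\tau_b'z_i|)^2\Big\}^{1/2}\notag\\
&=\Big\{\sum_b\|D_i\tau_b\|^2\Big\}^{1/2}=\|D_iTD_j\|_F .\label{twice}
\end{align}
Now choose an index $i$ with probability $\mu_i$, independently of the $z_i$, and put $\zeta=W_iz_i$. Let $\tilde\zeta$ be an independent copy of $\zeta$. By (\ref{frame}) and $E(z_iz_i')\preceq I$ we have $E(\zeta\zeta')\preceq I_p$. Thus (\ref{blocks}), (\ref{twice}) and Lemma \ref{lem:iid} give
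\[
r_*^{1/2}\le E|\zeta'\tilde\zeta|\le\lambda_p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonlinear}]
Let $q\ge2$ be the power of two with $q^2\le p<4q^2$, and $\F$ the field with $q$ elements. Index $q^3$ observations by the polynomials $f$ over $\F$ of degree at most two. Let $V$ be the space of vectors
\[
m_f=\sum_{u\in\F}\vartheta(u,f(u)),\qquad\vartheta:\F^2\to\R .
\]
Its dimension $d$ is at most $q^2$. Take $X=X_0\oplus I_{p-d}$, where the columns of $X_0$ form a basis of $V$.

(i) No row of $X$ vanishes, since $V$ contains the constant vectors. For any $B\in\cA$, and with $e_i$ the $i$th coordinate vector, $A=B+x_i(e_i'-x_i'B)/\|x_i\|^2$ is in $\cA$ and has $x_i'Ay=y_i$.

(ii) Set the last $p-d$ parameters and errors equal to zero. An estimate then gives fitted values $\hat m(y)\in V$ for the first $q^3$ observations. Let $R$ be the left side of the inequality in (ii); we may assume it to be finite. If a random vector $e$ has $Ee_f^2\le1$ for all $f$, then $e$ multiplied by an independent random sign is a permissible error. Therefore, whatever the mean of $e$,
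\begin{equation}\label{bias}
|E\hat m_f(m+e)-m_f|\le\sqrt{2R}\qquad\text{for all }m\in V\text{ and all }f.
\end{equation}

Choose $f_0$ uniformly from the $q^3$ polynomials and, independently, $g$ uniformly from the $q(q-1)/2$ monic quadratics with no root in $\F$. Put $S=\{f_0+cg : c\in\F\}$. For each $u$ the values $f(u)$, $f\in S$, run once through $\F$. Consequently
\begin{equation}\label{average}
q^{-1}\sum_{f\in S}m_f=q^{-3}\sum_fm_f\qquad\text{for all }m\in V,
\end{equation}
both sides being $q^{-1}$ times the sum of the values of $\vartheta$. Let $Y_f=q/2$ for $f\in S$, and $Y_f=0$ otherwise. We account for these data in two ways.

First, $\Pr(f\in S)=q^{-2}$, and so $EY_f^2=1/4$. Then (\ref{bias}) with $m=0$ gives
\begin{equation}\label{first}
E\hat m_f(Y)\le\sqrt{2R}.
\end{equation}

Second, fix $f$ and condition on $f\in S$. Then $g$ is still uniform, and $S=\{f+cg : c\in\F\}$. Define $m\in V$ by $m_k=\frac12\#\{u : k(u)=f(u)\}$, and put $e=Y-m$. We have $m_f=q/2$ and $e_f=0$. For a polynomial $k\ne f$ there are two cases. If $k-f$ has a root, then $k\notin S$ and, as there are at most two roots, $|e_k|\le1$. If it has none, then $m_k=0$, and $k\in S$ for at most one choice of $g$, so that
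\[
E(e_k^2\mid f\in S)\le\frac{q^2}4\cdot\frac2{q(q-1)}\le1 .
\]
Thus (\ref{bias}) applies to the conditional law of $e$, and
\begin{equation}\label{second}
E\{\hat m_f(Y)\mid f\in S\}\ge q/2-\sqrt{2R}.
\end{equation}

Taking expectations in (\ref{average}), with $m=\hat m(Y)$, shows that the left sides of (\ref{first}) and (\ref{second}) have the same average over $f$. Hence $q/2\le2\sqrt{2R}$, and $R\ge q^2/32>p/128$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aitken, A. C. (1935). On least squares and linear combination of observations. \textit{Proc. Roy. Soc. Edinburgh} 55, 42--48.

Amir, D. (1986). \textit{Characterizations of Inner Product Spaces}. Birkh\"auser, Basel.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. \textit{Biometrika} 62, 121--128.

Chalmers, B. L. and Lewicki, G. (2009). Three-dimensional subspace of $l_\infty^{(5)}$ with maximal projection constant. \textit{J. Funct. Anal.} 257, 553--592.

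Chalmers, B. L. and Lewicki, G. (2010). A proof of the Gr\"unbaum conjecture. \textit{Studia Math.} 200, 103--129.

Der\k{e}gowska, B. and Lewandowska, B. (2023). A simple proof of the Gr\"unbaum conjecture. \textit{J. Funct. Anal.} 285; arXiv:2206.09454.

Foucart, S. and Skrzypek, L. (2017). On maximal relative projection constants. \textit{J. Math. Anal. Appl.} 447, 309--328.

Garling, D. J. H. (1970). Absolutely $p$-summing operators in Hilbert space. \textit{Studia Math.} 38, 319--331.

Gr\"unbaum, B. (1960). Projection constants. \textit{Trans. Amer. Math. Soc.} 95, 451--465.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \textit{Ann. Math. Statist.} 21, 182--197.

James, R. C. (1947). Inner products in normed linear spaces. \textit{Bull. Amer. Math. Soc.} 53, 559--564.

Kadets, M. I. and Snobar, M. G. (1971). Certain functionals on the Minkowski compactum. \textit{Mat. Zametki} 10, 453--457.

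Kakutani, S. (1939). Some characterizations of Euclidean space. \textit{Japan. J. Math.} 16, 93--97.

Knott, M. (1975). On the minimum efficiency of least squares. \textit{Biometrika} 62, 129--132.

K\"onig, H. (1985). Spaces with large projection constants. \textit{Israel J. Math.} 50, 181--188.

K\"onig, H. and Tomczak-Jaegermann, N. (1994). Norms of minimal projections. \textit{J. Funct. Anal.} 119, 253--280.

Kruskal, W. (1968). When are Gauss--Markov and least squares estimators identical? A coordinate-free approach. \textit{Ann. Math. Statist.} 39, 70--75.

Maran, D. and Szepesv\'ari, C. (2026). Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

Radner, R. (1958). Minimax estimation for linear regressions. \textit{Ann. Math. Statist.} 29, 1244--1250.

Rao, C. R. (1967). Least squares theory using an estimated dispersion matrix and its application to measurement of signals. \textit{Proc. Fifth Berkeley Symp.} 1, 355--372.

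Verd\'u, S. and Poor, H. V. (1984). On minimax robustness: a general approach and applications. \textit{IEEE Trans. Inform. Theory} 30, 328--340.

Wiens, D. P. (2024a). A note on minimax robustness of designs against correlated or heteroscedastic responses. \textit{Biometrika} 111; arXiv:2310.00445.

Wiens, D. P. (2024b). To ignore dependencies is perhaps not a sin. arXiv:2402.04530. A version appears in \textit{Biometrika} 112 (2025), asaf025.

Zyskind, G. (1967). On canonical forms, non-negative covariance matrices and best and simple least squares linear estimators in linear models. \textit{Ann. Math. Statist.} 38, 1092--1109.

\endgroup
\end{document}
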